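# Near-Optimal Conditional Memory Lower Bounds for the Semidefinite Relaxations of Max-k-Cut and Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Shinde, Narayanan and Saunderson sample from $(1-\epsilon)$-optimal solutions of semidefinite relaxations of Max-k-Cut and Max-Agree correlation clustering while storing $\mathcal O(n+|E|)$ numbers. On dense graphs they first reduce $|E|$ to $\mathcal O(n\log n/\epsilon^2)$. We show that this use of memory is nearly optimal, assuming the randomized linear space hypothesis: directed reachability cannot be decided in polynomial time and strongly sublinear space.

Let $\epsilon=n^{-\gamma}$ for any fixed $\gamma>0$. For $k\ge3$ and for Max-Agree, a polynomial-time algorithm that outputs a Gaussian vector with feasible, $(1-\epsilon)$-optimal covariance needs $(n+\min\{|E|,n/\epsilon^2\})^{1-o(1)}$ bits on weighted graphs in the worst case. This holds even with unrestricted read access to the input. In particular, nearly quadratic memory is needed at $\epsilon=n^{-1/2}$, although the output has only $n$ entries. For $k=2$ the bound is $n^{1-o(1)}$, which also matches a known algorithm. The bounds concern solving the relaxations, not finding good partitions by other means.

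## 1 Introduction

Low-memory methods for a semidefinite program (SDP) with an $n\times n$ variable and $d$ constraints avoid storing the matrix, but typically keep at least $n+d$ numbers [7, 16, 21]. Shinde, Narayanan and Saunderson [17] reduced $d$ from order $n^2$ to $n+|E|$ for two graph partitioning problems. Combining this with sparsification, they obtained the memory bound
$$\mathcal O\big(n+\min\{|E|,\ n\log n/\epsilon^2\}\big).\tag{1.1}$$

Counting degrees of freedom does not explain the second term. The output is a Gaussian vector of length $n$, and the graph can be read again whenever it is needed. For Max-Cut, $\mathcal O(n)$ numbers suffice at every density and accuracy [16]. In this paper, we show that a polynomial improvement of (1.1), at any polynomially small accuracy, would resolve a long-standing problem in space complexity.

### 1.1 Max-k-Cut

Let $G=(V,E)$ have $n$ vertices, positive edge weights and Laplacian $L_G$. Max-k-Cut asks for a $k$-coloring that maximizes the weight of the bichromatic edges. Frieze and Jerrum [9] round the relaxation
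$$\max_{X\succeq0}\ \langle C,X\rangle\quad\text{subject to}\quad \operatorname{diag}(X)=\mathbb 1,\qquad X_{ij}\ge-\tau\quad(i\ne j),\tag{SDP}$$
where $C=\frac{k-1}{2k}L_G$ and $\tau=1/(k-1)$. It is observed in [17] that the rounding guarantee also holds for
$$\max_{X\succeq0}\ \langle C,X\rangle\quad\text{subject to}\quad \operatorname{diag}(X)=\mathbb 1,\qquad X_{ij}\ge-\tau\quad(ij\in E).\tag{Rel}$$
For $k=2$ the inequalities are redundant, and both programs are the Max-Cut SDP.

### 1.2 Correlation clustering

In Max-Agree, the edges are split into a similarity graph $G^+$ and a dissimilarity graph $G^-$. A clustering earns the weight of the similar pairs it joins and the dissimilar pairs it separates. The relaxations of [4] and [17] are (SDP) and (Rel), respectively, with $\tau=0$ and $C=L_{G^-}+W^+$, where $W^+$ is the weighted adjacency matrix of $G^+$. We treat the two problems together.

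### 1.3 Contributions

Our algorithms are randomized and have read-only random access to the input. Memory means bits of working space. An unconditional superlogarithmic memory bound for solving these SDPs would separate $\mathsf L$ from $\mathsf P$. We therefore use the bounded-error version of Yamakami's linear space hypothesis, in its formulation for reachability [20, Theorem 1.5].

**Hypothesis 1.1.** For every $\delta>0$, no bounded-error polynomial-time algorithm with $\mathcal O(m^{1-\delta})$ memory decides reachability in directed graphs with $m$ vertices and total degree at most three.

The lower bound applies to a weak notion of solving an SDP. Gaussian samplers satisfy it, by Lemma 2.1.

**Definition 1.1.** An algorithm is an *$\epsilon$-solver* for a relaxation if every instance $G$ has a feasible matrix $X$ with two properties. Its objective value is at least $1-\epsilon$ times the optimum. On input $(G,i,j)$, the algorithm returns $X_{ij}$ within additive error $\epsilon$ with probability at least $2/3$.

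**Memory needed for sampling.** Our main result covers every density and every polynomially small accuracy.

**Proposition 1.1.** *Assume Hypothesis 1.1. Fix $k$, $a\in[1,2]$ and $\gamma,\delta>0$, and set*
$$\mu=\begin{cases}\min\{a,\,1+2\gamma\}&\text{for Max-k-Cut with }k\ge3\text{ and for Max-Agree},\\ 1&\text{for Max-Cut}.\end{cases}$$
*Neither (Rel) nor (SDP) has a polynomial-time $n^{-\gamma}$-solver with $\mathcal O(n^{\mu-\delta})$ memory. This holds even on graphs with at most $n^a$ edges and integer weights at most $n^3$.*

Count each number stored in [16, 17] as a word of $\mathcal O(\log n)$ bits. Then Proposition 1.1 gives the exact memory exponent of (Rel) whenever $|E|\le n/\epsilon^2$, and of the Max-Cut SDP at every density. For denser graphs, the method of [17] solves (Rel) on a sparsifier with about $n/\epsilon^2$ edges. The proposition shows that graphs of that size cannot be handled with polynomially less memory.

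Under the hypothesis, the result also separates two colors from three. At $\epsilon=n^{-1/2}$, the exponent for (Rel) is $1$ when $k=2$ and $2$ when $k=3$.

**Memory needed for the optimal value.** At a smaller inverse-polynomial error, the bound holds for algorithms that output a single number.

**Proposition 1.2.** *Assume Hypothesis 1.1 and fix $\delta>0$. For fixed $k\ge3$ and for Max-Agree, no bounded-error polynomial-time algorithm with $\mathcal O(n^{2-\delta})$ memory estimates the optimum of (Rel), or of (SDP), within a factor $1\pm n^{-15}$ on graphs with polynomially bounded integer weights. For Max-Cut, the same holds with $\mathcal O(n^{1-\delta})$ memory.*

Both propositions follow from unconditional reductions. The proof of Proposition 1.1 has three steps.

1. We represent a directed graph of size $s$ by inner products of magnitude about $\Delta^{-1/2}$ among about $s/\Delta$ vectors. Taking $\Delta$ close to $\epsilon^{-2}$ gives the term $n/\epsilon^2$.
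2. A near-optimal solution satisfies linear relations between vectors only to error $\sqrt\epsilon$, which is much larger than these inner products. We make the instance enforce its own approximate orthogonality. This reduces the average effect on an inner product to about $\epsilon$.
3. Relative error $\epsilon$ can hide any single path. We expose a path by repeatedly doubling the capacities of the arcs that the solver violates. These arcs are few enough to store.

### 1.4 Literature review

**Low-memory algorithms.** Klein and Lu [11] gave early space-efficient algorithms for the Max-Cut and coloring SDPs. Later methods use sketching [21], approximate complementarity [7] and Gaussian sampling [16, 17]. In this literature, optimal storage refers to the size of the problem data and of the solution. It does not assert a lower bound on working space.

**Lower bounds.** Bounds of order about $n/\epsilon^2$ are known for sketches of inner products [1] and of cuts [3]. They assume that the input is discarded after the sketch is built. Garg, He and Papakonstantinou [10] prove query lower bounds for correlation clustering with limited memory. Approximating linear programs is $\mathsf P$-hard [15], but reductions with polynomial blow-up do not determine a memory exponent.

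Closest to our viewpoint is a remark of Liu, Nguyen and Yang [13]. They note that a strongly sublinear-space solver for linear systems, with entrywise multiplicative accuracy, would give such an algorithm for reachability. Our bound is superlinear in the matrix dimension and tolerates a relative objective error of $n^{-\gamma}$ for every $\gamma>0$.

**Reachability.** The best known polynomial-time algorithm uses space $m/2^{\Theta(\sqrt{\log m})}$ [2]; see [5] for a recent account. Hypothesis 1.1 is a theorem in the restricted NNJAG model [8].

**Borrowed tools.** We use the reweighting idea of Clarkson [6], the landmark sampling of Ullman and Yannakakis [19], packing on a butterfly network [12], and the replacement of a vertex by a well-connected set of copies [14].

### 1.5 Outline

Section 2 contains two preliminary reductions. Section 3 embeds a directed graph in the relaxations, and Section 4 treats Max-Cut. Section 5 recovers reachability from approximate solutions, and Section 6 discusses open questions. The proofs are in Appendix A.

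**Notations.** Constants may depend on $k$, and $\tilde{\mathcal O}$ hides polylogarithmic factors. We write $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We identify a feasible $X$ with unit vectors whose Gram matrix it is. A vertex set $U$ of a directed graph $H$ is *closed* if no arc enters it from outside. For $z\in\mathbb R^{V(H)}$, let
$$\operatorname{viol}(z)=\sum_{u\to v}(z_v-z_u)_+ .$$
Thus $U$ is closed exactly when $\operatorname{viol}(\mathbb 1_U)=0$.

## 2 Samplers and Signed Objectives

**Lemma 2.1.** *Let $\epsilon\ge1/\operatorname{poly}(n)$. Suppose a polynomial-time algorithm prints a random vector $x$ with $\mathcal O(\log n)$-bit entries. Suppose that $\mathbb E x_i^4=\mathcal O(1)$ and $|\mathbb E x_ix_j-X_{ij}|\le\epsilon/2$ for all $i,j$, where $X$ is feasible and $(1-\epsilon)$-optimal. Then there is a polynomial-time $\epsilon$-solver using $\mathcal O(\log n)$ additional memory.*

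The lemma covers suitably rounded samples from $\mathcal N(0,X')$, even when $X'$ is a random feasible matrix that is near-optimal only in expectation. One takes $X=\mathbb EX'$. This is the form of the guarantee in [17].

Our constructions use objectives with coefficients of both signs. The next lemma turns them into graphs.

**Lemma 2.2.** *Let $\mathcal P$ be a set of pairs and $\mathcal A$ a family of subsets of $\{1,\dots,N\}$. Consider*
$$f(X)=\sum_{uv\in\mathcal P}w_{uv}X_{uv}+\sum_{A\in\mathcal A}\ \sum_{u,v\in A,\ u<v}c^A_{uv}X_{uv},$$
*with integers $w_{uv}>0$ and $|c^A_{uv}|\le w_A$. Suppose no pair in $\mathcal P$ has total coefficient zero. Put $W=\sum w_{uv}+\sum w_A|A|^2$.*

*For either problem, one can construct in logarithmic space an instance with $N+\mathcal O(\sum|A|)$ vertices, $\mathcal O(|\mathcal P|+\sum|A|^2)$ edges, integer weights of total $\mathcal O(W)$, and $\mathcal P\subseteq E$. One also obtains a function $\hat f(X)=c_0-c_1\langle C,X\rangle$, with $0<c_1\le2$, such that:*

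1. *$\hat f(X)\ge f(X)$ for every $X$ feasible for (Rel).*
2. *Every $N\times N$ matrix satisfying the constraints of (SDP) extends to an $X$ feasible for (SDP) with $\hat f(X)=f(X)$.*

## 3 Embedding a Directed Graph in (Rel) and (SDP)

Let $H$ be a directed graph with $s$ vertices and degrees $\mathcal O(\log s)$, where $s$ is sufficiently large. Let $g\in\{-1,0,1\}^{V(H)}$, and let $K\le s^2$ be a positive integer. Let $\Delta$ be a power of four with $\Delta^2\le s$. For Max-Cut we require $\Delta=1$.

**Lemma 3.1.** *Let $Q=\lceil\log_2s\rceil^{c}$ for a sufficiently large integer constant $c$, and let $\kappa=1/(Q\sqrt\Delta)$. From the data above and $\Delta$ stored random signs, one can construct in logarithmic space:*

- *an instance with $n=\lceil Qs/\Delta\rceil$ vertices, at most $Qs$ edges, and integer weights at most $QK^4s$;*
- *a function $\Psi(X)=\lambda\langle C,X\rangle-\lambda_0$, where $\lambda>0$ and $\lambda\langle C,X\rangle\le QK^3s$ for all feasible $X$;*
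- *affine functions $z_v(X)$ for $v\in V(H)$, each of whose linear coefficients have absolute sum at most $4$.*

*They have the following properties.*

1. *Every $X$ feasible for (Rel) satisfies*
$$\Psi(X)\le\langle g,z\rangle-K\operatorname{viol}(z)+\frac{Qs}{K\Delta}.\tag{3.1}$$
2. *Fix a closed set $U$ with $\langle g,\mathbb 1_U\rangle\ge0$. With probability $1-s^{-\Omega(\log s)}$, some $X$ feasible for (SDP) satisfies*
$$\Psi(X)\ge\kappa\big(\langle g,\mathbb 1_U\rangle-Qs/K\big).\tag{3.2}$$

The rest of this section gives the construction for $\tau\le1/2$, that is, for $k\ge3$ and Max-Agree.

**Placing the graph in a matrix.** We use an index set $I$ divided into *rows* and *columns*. Each of the two parts is divided into *blocks* of size $\Delta$. A *cell* is a pair $\{i,j\}$ consisting of a row and a column.

**Lemma 3.2.** *One can construct in logarithmic space such a set $I$ with $|I|=\tilde{\mathcal O}(s/\Delta)$, and a subdivision $H'$ of $H$ of size $\tilde{\mathcal O}(s)$ whose vertices are distinct cells. They satisfy:*

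1. *Every arc of $H'$ has the form $\{i,j\}\to\{i',j\}$, and at most one arc joins any two cells. We call $\{i,i'\}$ a switching pair.*
2. *Every index belongs to $\tilde{\mathcal O}(1)$ switching pairs.*
3. *Every block shares cells of $H'$ with $\tilde{\mathcal O}(1)$ other blocks.*

Number the indices within each block by strings of $\log_2\Delta$ bits. Draw an independent uniform sign $\zeta_t$ for each such string $t$. If the row and column of a cell $\{i,j\}$ have numbers $\xi$ and $\chi$, give it the sign $\sigma_{ij}=\zeta_{\xi\oplus\chi}$.

**Probes and tests.** Each index $i$ will have a vector $b_i$. The value of a cell is
$$z_{\{i,j\}}=\sigma_{ij}\langle b_i,b_j\rangle .$$
A *probe* $\varphi$ is an expression $\pm b_i$, or $\pm b_i\pm b_{i'}$ for a switching pair $\{i,i'\}$. A *test* $(\varphi,j)$ asks that $\langle\varphi,b_j\rangle\ge0$. We use two kinds.

- For every arc $\{i,j\}\to\{i',j\}$, we use the test $(\sigma_{ij}b_i-\sigma_{i'j}b_{i'},\,j)$. It says that $z$ does not increase along the arc.
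- For every ordered pair $i\ne j$ in one block, we use the tests $(b_i,j)$ and $(-b_i,j)$. They say that $b_i\perp b_j$.

There are $\tilde{\mathcal O}(s/\Delta)$ probes and $\tilde{\mathcal O}(s)$ tests. A probe $\varphi$ *meets* a block $B$ if some test $(\varphi,j)$ has $j\in B$. By Lemma 3.2, there is an integer $q=\tilde{\mathcal O}(1)$ such that every probe meets at most $q$ blocks and every block meets at most $q\Delta$ probes.

**The objective.** A *point* is the midpoint of two unit vectors that belong to it alone. We introduce a point $o$, a point $R_i$ for every index, and points $L_\varphi^+,L_\varphi^-$ for every probe. Define
$$b_i=R_i-o,\qquad r_\varphi=L^+_\varphi-L^-_\varphi-\varphi,\qquad [L,R]=\langle L,R\rangle+\tau .$$

Let $\mathcal P_0$ consist of the pairs $(L^\pm_\varphi,R_j)$ for all tests and $(L^\pm_\varphi,o)$ for all probes. Each pair in $\mathcal P_0$ gives four pairs of vertices, all of which will be edges. Hence $[L,R]\ge0$ on $\mathcal P_0$ in every feasible solution. Put
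$$\pi=\sum_{\text{tests }(\varphi,j)}\big([L^-_\varphi,R_j]+[L^+_\varphi,o]\big),\qquad \rho=\sum_\varphi\|r_\varphi\|^2,$$
$$\Psi_0=\langle g,z\rangle-2K\pi-2q^2\Delta K^3\rho-\frac1K\sum_{(L,R)\in\mathcal P_0}[L,R].\tag{3.3}$$

**Bounds on the objective.** The first lemma uses the orthogonality tests to bound the total violation in terms of itself. The second gives a solution that also satisfies the inequalities on non-edges.

**Lemma 3.3.** *If $[L,R]\ge0$ on $\mathcal P_0$, then $\Psi_0\le\langle g,z\rangle-K\operatorname{viol}(z)+2|I|/K$.*

**Lemma 3.4.** *Fix a closed set $U$ of $H$. With probability $1-s^{-\Omega(\log s)}$, there are unit vectors with all inner products at least $-\tau$ for which $\Psi_0\ge\kappa(\langle g,\mathbb 1_U\rangle-Qs/K)$.*

Applying Lemma 2.2 to $-4K\Psi_0$ gives Lemma 3.1 in this case.

## 4 Embedding a Directed Graph in the Max-Cut SDP

For $k=2$ we obtain inequalities from the unit norms. Each vertex $v$ of $H$ receives unit vectors $x_v,y_v$, and we set $z_v=(1-\langle x_v,y_v\rangle)/2$. Each arc $e=(u\to v)$ receives four unit vectors $p_e^\pm,\tilde p_e^\pm$. Define
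$$r_e^\pm=x_u+y_u\pm(x_v-y_v)-p_e^\pm-\tilde p_e^\pm,$$
$$\Psi_0=\langle g,z\rangle-K^3\sum_e\big(\|r_e^+\|^2+\|r_e^-\|^2\big).\tag{4.1}$$

**Lemma 4.1.** *Every choice of unit vectors satisfies $\Psi_0\le\langle g,z\rangle-K\operatorname{viol}(z)+2|E(H)|/K$. For every closed $U$, some choice gives $\Psi_0=\langle g,\mathbb 1_U\rangle$.*

## 5 From Approximate Solutions to Reachability

Let $H_0$ be a loopless directed graph with $m$ vertices and total degree at most three. Fix distinct vertices $v_0,v_1$. Let $F$ be the least power of two with $F\ge m$. For a constant $\eta\in(0,1/10]$, set
$$D=\lceil m^\eta\rceil,\qquad K=D^3 .$$

**Representing capacities.** Give each arc $e$ a capacity $c_e\le F$ that is a power of two. Put $c_{v_0}=c_{v_1}=F$. For any other vertex $v$, let $c_v$ be the largest capacity of an incident arc, or $1$ if there is none.

The graph $H_c$ has copies $(v,i)$ for $0\le i<c_v$. The copies of each vertex are joined by a hypercube with arcs in both directions. Each arc $e=(u\to v)$ gives arcs $(u,i)\to(v,i)$ for $i<c_e$. Let $g$ be $1$ on the copies of $v_1$, $-1$ on the copies of $v_0$, and $0$ elsewhere. Write $\bar z_v$ for the average of $z$ over the copies of $v$.

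**Lemma 5.1.** *Every $z\in\mathbb R^{V(H_c)}$ satisfies*
$$\sum_{e=(u\to v)\in E(H_0)}c_e(\bar z_v-\bar z_u)_+\le3\operatorname{viol}(z).$$

**Updating the capacities.** The following algorithm stores only the capacities that exceed one. It never stores $H_c$, the SDP instance or the solution.

> **Algorithm 1** (ShortPath). Input: $H_0$, $v_0$, $v_1$ and an $\epsilon$-solver.
>
> Set all capacities to $1$. Repeat the following $D\log_2F+1$ times.
>
> 1. Draw fresh signs. Consider the instance of Lemma 3.1 for $(H_c,g)$, and let $z=z(X)$ for the solver's matrix $X$.
> 2. Compute an estimate $\hat\Lambda$ of $\Lambda=\bar z_{v_1}-\bar z_{v_0}$. If $\hat\Lambda<\kappa/4$, return YES.
> 3. Collect in a set $S$ the arcs $u\to v$ of $H_0$ for which the estimate of $\bar z_v-\bar z_u$ is at least $\hat\Lambda/(2D)$. As soon as the total capacity of $S$ exceeds $12F/D^2$, return YES.
> 4. Double the capacity of every arc in $S$.
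>
> Return NO.

**Lemma 5.2.** *For large $m$, every graph $H_c$ in Algorithm 1 has between $m$ and $7F$ vertices. Suppose that in every round*
$$100\,Q^2K^3\epsilon\sqrt\Delta\le1.\tag{5.1}$$
*Then, with probability at least $1-m^{-3}$, the algorithm returns NO if $v_1$ is unreachable from $v_0$, and YES if it is reachable within $D$ steps. It makes polynomially many solver calls. Apart from these, it uses polynomial time and $\tilde{\mathcal O}(m/D+\Delta)$ memory.*

Applying Algorithm 1 to pairs of random landmarks handles longer paths and proves Proposition 1.1.

## 6 Discussion

Under Hypothesis 1.1, the memory used by Gaussian sampling for (Rel) is optimal up to a factor $n^{o(1)}$ whenever $\epsilon$ is polynomially small and $|E|\le n/\epsilon^2$. Our results do not address constant $\epsilon$ or superpolynomial time. They also do not restrict algorithms that attain the same approximation ratios without solving these relaxations.

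**Values at moderate accuracy.** Algorithm 1 needs the solution in order to find the violated arcs. We do not know whether estimating only the optimal value requires $(n/\epsilon^2)^{1-o(1)}$ memory for $n^{-1/2}\le\epsilon\le n^{-\Omega(1)}$.

**Weaker assumptions.** Errors add along a path, whereas they can multiply through the gates of a circuit. We leave open whether Proposition 1.1 follows from the analogous hypothesis for circuit evaluation.

## A Proofs

### A.1 Proof of Lemma 2.1

Run the sampler independently $\mathcal O(\epsilon^{-2})$ times. From each run, keep only $x_i$ and $x_j$ and add their product to a running sum. The products have bounded variance. By Chebyshev's inequality, their average is within $\epsilon/4$ of its mean with probability at least $2/3$. Output it to precision $\epsilon/4$. ∎

### A.2 Proof of Lemma 2.2

**Max-Agree.** Let $c_{uv}$ be the total coefficient of $X_{uv}$ in $f$. Put $uv$ in $G^-$ with weight $c_{uv}$ if $c_{uv}>0$, and in $G^+$ with weight $-c_{uv}$ if $c_{uv}<0$. On matrices with unit diagonal, $\langle C,X\rangle=\text{const}-2f(X)$. Take $\hat f=f$.

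**Max-k-Cut.** For each $A$, add a set $A'$ of $M=k|A|$ new vertices. Writing $x_u$ for the unit vector of $u$, define
$$\hat f(X)=f(X)+\sum_A\frac{w_A}{2}\Big\|\sum_{u\in A\cup A'}x_u\Big\|^2 .$$
The term for $A$ adds $w_A$ to the coefficient of every pair in $A\cup A'$. All coefficients of $\hat f$ are therefore nonnegative, and those on $\mathcal P$ are positive. Use them as edge weights. Then $\hat f=\text{const}-\frac{k}{k-1}\langle C,X\rangle$. The size bounds and part 1 follow.

For part 2, fix $A$ and let $h=\frac1M\sum_{u\in A}x_u$, so $\|h\|\le1/k$. Take unit vectors $t_1,\dots,t_M$ forming a centered regular simplex in new dimensions. Assign to $A'$ the vectors
$$-h+\sqrt{1-\|h\|^2}\;t_l,\qquad l=1,\dots,M .$$
The added square then vanishes. Inner products within $A'$ are at least $-1/(M-1)\ge-\tau$. Inner products with all other vertices are at least $-\|h\|\ge-\tau$. ∎

### A.3 Proof of Lemma 3.2

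Let $b$ be least with $2^{b-1}\ge s$. A *label* has $b$ bits: one flag and a position of $b-1$ bits. Give the vertices of $H$ distinct labels with flag $0$.

Put an arc in class $(p,p')$ if it is the $p$-th arc leaving its tail and the $p'$-th arc entering its head. There are $\tilde{\mathcal O}(1)$ classes. Within a class, the tails are distinct and the heads are distinct.

**Routing one class.** We construct injective labelings $\ell_0,\dots,\ell_J$ of its arcs, with $3\le J=\mathcal O(b^2)$. The first gives each arc the label of its tail, and the last gives it the label of its head. Each step changes at most one coordinate, the same coordinate for all arcs.

Number the arcs $e=0,1,\dots$ and start from $\ell_0$. For $l=0,\dots,b-2$, perform the following stage.

1. Set the flag of $e$ to bit $l$ of $e$.
2. Rank the arcs, starting from $0$, by flag and then by current position.
3. Overwrite each position with this rank, one bit at a time, starting from the least significant bit.
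4. Clear the flags.

Only step 3 could cause a collision, and only between arcs with equal flags. Suppose two such arcs have old positions $p<p'$ and ranks $r<r'$. Then $0<r'-r\le p'-p$. A collision after $h$ bits would imply both $p'-p<2^h$ and $2^h\mid r'-r$, which is impossible.

After stage $l$, the position of $e$ is its rank under the key $(e\bmod2^{l+1},\ \text{initial position})$. Every intermediate label can therefore be computed by counting in logarithmic space. The final position of $e$ is $e$. Run the same procedure from the head labels and append it in reverse.

**From labels to cells.** Split each label as $(\beta,\xi,\chi)$, where $\xi$ and $\chi$ have $\log_2\Delta$ bits each. Introduce a common level $0$, and private levels $t_1,\dots,t_{J-1}$ for each class. Put $t_0=t_J=0$.

For each level $t$ there are rows $\operatorname{row}(t,\ell)=(t,\beta,\xi)$ and columns $\operatorname{col}(t,\ell)=(t,\beta,\chi)$. A block consists of the rows, or the columns, with given $(t,\beta)$. Thus $|I|=\tilde{\mathcal O}(s/\Delta)$.

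A vertex with label $\ell$ is the cell $\{\operatorname{row}(0,\ell),\operatorname{col}(0,\ell)\}$. An arc $e$ is subdivided as follows. In step $h$, it first replaces $\operatorname{row}(t_h,\ell_h(e))$ by $\operatorname{row}(t_{h+1},\ell_{h+1}(e))$, and then replaces its column in the same way.

The two levels of an interior cell determine its class and step. If they are equal, the cell determines the current label, and hence the arc. If they differ, the cell determines $\ell_{h+1}(e)$ when the changing coordinate lies in $\xi$, and $\ell_h(e)$ otherwise. So all cells are distinct, which gives part 1.

A switching pair has consecutive levels and otherwise differs in at most one bit. The two blocks of a cell have equal or consecutive levels, and their strings $\beta$ differ in at most one bit. This gives parts 2 and 3. ∎

### A.4 Proof of Lemma 3.3

Let $T=\sum_{\text{tests}}(-\langle\varphi,b_j\rangle)_+$ be the total violation of the tests. Since $(\cdot)_+$ is subadditive along each subdivided arc, the violation on $H$ satisfies $\operatorname{viol}(z)\le T$.

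**One test.** By the definitions,
$$\langle\varphi,b_j\rangle=[L^+_\varphi,R_j]-[L^-_\varphi,R_j]-[L^+_\varphi,o]+[L^-_\varphi,o]-\langle r_\varphi,b_j\rangle .$$
All four brackets are nonnegative. Therefore
$$T\le\pi+\sum_{\text{tests }(\varphi,j)}|\langle r_\varphi,b_j\rangle|.\tag{A.1}$$

**One block.** Put $M_B=\big(\sum_{i,j\in B}|\langle b_i,b_j\rangle|\big)^{1/2}$. For every vector $r$, a suitable choice of signs gives
$$\sum_{j\in B}|\langle r,b_j\rangle|=\Big\langle r,\sum_{j\in B}\pm b_j\Big\rangle\le\|r\|M_B\le q\Delta K^2\|r\|^2+\frac{M_B^2}{4q\Delta K^2}.\tag{A.2}$$
For $i\ne j$ in $B$, the violations of the tests $(b_i,j)$ and $(-b_i,j)$ sum to $|\langle b_i,b_j\rangle|$. Points have norm at most one, so $\|b_i\|\le2$. Hence
$$\sum_BM_B^2\le4|I|+T.\tag{A.3}$$

**Combining the bounds.** Sum (A.2), with $r=r_\varphi$, over all pairs in which $\varphi$ meets $B$. Each probe occurs at most $q$ times and each block at most $q\Delta$ times. By (A.1) and (A.3),
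$$T\le\pi+q^2\Delta K^2\rho+\frac{4|I|+T}{4K^2}.$$
Since $K\ge1$, this implies
$$KT\le2K\pi+2q^2\Delta K^3\rho+2|I|/K .$$
Substitute this in (3.3) and drop the last term of (3.3), which is nonpositive. ∎

### A.5 Proof of Lemma 3.4

Extend $U$ to $H'$ by including the interior of a subdivided arc exactly when its tail lies in $U$. The extended set is closed. Let $Y$ be the matrix, indexed by rows and columns, that equals $\sigma_{ij}$ on the cells of $U$ and zero elsewhere.

**The norm of $Y$.** We use the following inequality [18, Theorem 1.5]. Let $P_t$ be fixed $\Delta\times\Delta$ matrices with $\|\sum P_tP_t^T\|\le v$ and $\|\sum P_t^TP_t\|\le v$. For independent uniform signs $\zeta_t$,
$$\Pr\Big[\big\|\textstyle\sum_t\zeta_tP_t\big\|\ge x\Big]\le2\Delta\,e^{-x^2/(2v)} .$$

The submatrix of $Y$ on a row block and a column block has this form. It is a signed sum of $\Delta$ zero-one matrices, each with at most one nonzero entry in every row and column. We may therefore take $v=\Delta$ and $x=\sqrt\Delta\ln s$.

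By a union bound, all these submatrices have norm at most $x$ with probability $1-s^{-\Omega(\log s)}$. Part 3 of Lemma 3.2 then gives $\|Y\|=\tilde{\mathcal O}(\sqrt\Delta)$. For a large enough exponent in $Q$, we have $\kappa\|Y\|\le1/40$.

**The vectors $b_i$.** Choose them with Gram matrix
$$\Gamma=\frac1{20}\,\mathrm{Id}+\kappa\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$$
Its eigenvalues lie in $[1/40,3/40]$. We have $z=\kappa\mathbb 1_U$, and vectors in one block are orthogonal. Thus $\langle\varphi,b_j\rangle\in\{0,\kappa\}$ for arc tests, and $\langle\varphi,b_j\rangle=0$ for the other tests.

**Splitting the probes.** Since $\Gamma$ is invertible, each probe $\varphi$ determines unique vectors $h_\varphi^\pm$ in the span of the $b_i$ such that
$$\langle h_\varphi^\pm,b_j\rangle=(\pm\langle\varphi,b_j\rangle)_+\qquad\text{for all }j\in I.$$
By uniqueness, $h^+_\varphi-h^-_\varphi=\varphi$. Write $\varphi=\sum u_ib_i$, so that $\|u\|^2\le2$. Then
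$$\|h^\pm_\varphi\|^2\le\|\Gamma^{-1}\|\,\|\Gamma u\|^2\le40\cdot2\cdot(3/40)^2<1/2 .$$

**The points.** As $\tau\le1/2$, there are unit vectors $e_L,e_R$, orthogonal to all $b_i$, with $\langle e_L,e_R\rangle=-2\tau$. Set
$$o=\frac{e_R}{\sqrt2},\qquad R_j=\frac{e_R}{\sqrt2}+b_j,\qquad L_\varphi^\pm=\frac{e_L}{\sqrt2}+h_\varphi^\pm .$$
These points have squared norms in $[1/2,1]$. Inner products among the $L^\pm_\varphi$ are nonnegative, as are those among $o$ and the $R_j$. For every $\varphi$ and $j$,
$$[L^\pm_\varphi,o]=0,\qquad[L^\pm_\varphi,R_j]=(\pm\langle\varphi,b_j\rangle)_+\ge0 .$$

Represent each point $p$ by the unit vectors $p\pm\sqrt{1-\|p\|^2}\,e_p$, where $e_p$ is a new orthogonal direction. These two vectors have inner product $2\|p\|^2-1\ge0$. All other inner products equal those of the corresponding points, and so are at least $-\tau$.

Finally, $\pi=\rho=0$, and the sum over $\mathcal P_0$ in (3.3) is at most $\kappa|E(H')|\le\kappa Qs$. This gives the stated value. ∎

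### A.6 Proof of Lemma 4.1

Put $m_v=(x_v+y_v)/2$ and $h_v=(x_v-y_v)/2$. Then $\|h_v\|^2=z_v$ and $\|m_v\|^2=1-z_v$.

For an arc $e=(u\to v)$, the norm $\|m_u\pm h_v\|$ is at most $2$ and at most $1+\|r_e^\pm\|/2$. Its square is therefore at most $1+\frac32\|r_e^\pm\|$. Averaging over the two signs gives
$$1-z_u+z_v\le1+\tfrac34\big(\|r_e^+\|+\|r_e^-\|\big).$$
Thus $\operatorname{viol}(z)\le\sum_e(\|r^+_e\|+\|r^-_e\|)$. The first claim follows from $K\|r\|\le K^3\|r\|^2+1/K$.

For the second claim, take $y_v=-x_v$ on $U$ and $y_v=x_v$ elsewhere, so that $z=\mathbb 1_U$. Since $U$ is closed, every arc $u\to v$ has $m_u=0$ or $h_v=0$. Hence $2(m_u\pm h_v)$ has norm at most two and is a sum of two unit vectors. Choosing these as $p_e^\pm,\tilde p_e^\pm$ makes all residuals zero. ∎

### A.7 Proof of Lemma 3.1

Suppose first that $\tau\le1/2$. Expand $-4K\Psi_0$ in the inner products of the $N=\tilde{\mathcal O}(s/\Delta)$ unit vectors. Up to a constant, it has the form required by Lemma 2.2, with three kinds of terms.

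- **Brackets.** These give the set $\mathcal P$ of $\tilde{\mathcal O}(s)$ pairs. Each weight is $1$ plus a nonnegative multiple of $2K^2$, and the weights total $\tilde{\mathcal O}(K^2s)$.
- **Residuals.** Each probe gives a set $A$ of at most ten vertices, with even coefficients of size $\tilde{\mathcal O}(\Delta K^4)$.
- **The term $\langle g,z\rangle$.** Group the products $\langle R_i,R_j\rangle$ by pairs of blocks. This gives $\tilde{\mathcal O}(s/\Delta^2)$ sets of $4\Delta$ vertices, with $w_A=K$. The products $\langle R_i,o\rangle$ give $|I|$ sets of four vertices, with $w_A=\tilde{\mathcal O}(K\Delta)$. The term $\|o\|^2$ gives one set of two vertices, with $w_A=\mathcal O(Ks)$.

The third kind involves no pair of $\mathcal P$. Every pair of $\mathcal P$ therefore has an odd, hence nonzero, total coefficient. Altogether,
$$\sum|A|=\tilde{\mathcal O}(s/\Delta),\qquad\sum|A|^2=\tilde{\mathcal O}(s),\qquad W=\tilde{\mathcal O}(K^4s).$$

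Apply Lemma 2.2, restore the constant, and let $\Psi=-\hat f/(4K)$. Then $\Psi\le\Psi_0$ on all feasible matrices, with equality on the extensions in part 2 of that lemma. Lemmas 3.3 and 3.4 give (3.1) and (3.2). Since $\langle C,X\rangle=\mathcal O(W)$ and $\lambda\le1/(2K)$, we have $\lambda\langle C,X\rangle\le QK^3s$. Each $z_v$ is a signed sum of four inner products of points, so its coefficients have absolute sum at most $4$.

For Max-Cut, apply Lemma 2.2 to $-2\Psi_0$ from (4.1). Here $\mathcal P$ is empty, there are $\tilde{\mathcal O}(s)$ sets of at most eight vertices, and $W=\tilde{\mathcal O}(K^3s)$. Lemma 4.1 gives both inequalities, because $\Delta=1$ and $\kappa\le1$.

In either case, add isolated vertices until $n=\lceil Qs/\Delta\rceil$. In the constructed solution, give them new orthogonal directions. All weights and constants are obtained by counting and by arithmetic on $\mathcal O(\log s)$-bit numbers. ∎

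### A.8 Proof of Lemma 5.1

Fix $v$, and write $z_i$ for the value at its $i$-th copy. Then
$$\sum_i|z_i-\bar z_v|\le\frac1{c_v}\sum_{t}\sum_i|z_i-z_{i\oplus t}|\le\frac12\sum_{l}\sum_i|z_i-z_{i\oplus2^l}| .$$
The second inequality follows by flipping the bits of $t$ one at a time, since each bit is set in half of the strings $t$. The right side is exactly the violation on the hypercube of $v$.

For an arc $e=(u\to v)$,
$$c_e(\bar z_v-\bar z_u)_+\le\sum_{i<c_e}\Big((z_{(v,i)}-z_{(u,i)})_++|z_{(u,i)}-\bar z_u|+|z_{(v,i)}-\bar z_v|\Big).$$
Sum over $e$. Each hypercube is charged at most three times. ∎

### A.9 Proof of Lemma 5.2

**Size and memory.** A completed round adds at most $12F/D^2$ to the total capacity. For large $m$ this is at most $F/2$, so all capacities remain at most $F$.

The total capacity added over all rounds is $\mathcal O(m\log m/D)$. This also bounds the number of stored arcs. The total capacity stays below $2m$, so
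$$m\le s\le2F+m+2\sum_ec_e\le7F .$$
The degrees of $H_c$ are $\mathcal O(\log m)$. Whenever the solver reads an input bit, we recompute it from $H_0$, the stored capacities and the $\Delta$ stored signs.

**Estimates.** Take the median of $\mathcal O(\log m)$ solver calls for each requested entry. With probability $1-m^{-4}$, all entries used are then correct within $\epsilon$. Condition on this event. Each $\bar z_v$ is computed by a running sum, with error at most $4\epsilon$ before rounding. By (5.1), we may take its total error to be at most
$$\theta=\kappa/(100D).$$

**The unreachable case.** Let $U$ consist of the copies of all vertices that are unreachable from $v_0$. This set is closed, does not depend on the fresh signs, and has $\langle g,\mathbb 1_U\rangle=F$. With probability $1-m^{-4}$, (3.2) holds in every round.

The matrix in (3.2) is feasible for both relaxations. The solver's matrix loses at most $\epsilon QK^3s$ in $\Psi$ relative to it. Since $\langle g,z\rangle=F\Lambda$, inequality (3.1) gives
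$$F\Lambda-K\operatorname{viol}(z)\ \ge\ \kappa F-\frac{\kappa Qs}{K}-\frac{Qs}{K\Delta}-\epsilon QK^3s\ \ge\ \frac{\kappa F}2 .$$
Here each subtracted term is at most $7\kappa F/100$. This follows from $s\le7F$, from (5.1), and from $K\ge100Q^2$, which holds for large $m$.

Thus $\Lambda\ge\kappa/2$, so step 2 does not return YES. Also $\operatorname{viol}(z)\le F\Lambda/K$. Every arc placed in $S$ satisfies
$$\bar z_v-\bar z_u\ge\frac{\Lambda-2\theta}{2D}-2\theta\ge\frac\Lambda{4D}.$$
By Lemma 5.1, the capacity of $S$ is at most
$$\frac{4D}{\Lambda}\cdot\frac{3F\Lambda}{K}=\frac{12F}{D^2}.$$
So step 3 does not return YES either, and the algorithm returns NO.

**The case of a short path.** Fix a path from $v_0$ to $v_1$ with at most $D$ arcs. In a completed round, $\hat\Lambda\ge\kappa/4$, and so $\Lambda>0$. Some arc of the path has $\bar z_v-\bar z_u\ge\Lambda/D$. Its estimate is at least
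$$\frac{\hat\Lambda-2\theta}{D}-2\theta\ge\frac{\hat\Lambda}{2D},$$
so its capacity is doubled. Each arc can be doubled at most $\log_2F$ times. At most $D\log_2F$ rounds can therefore be completed, and the algorithm returns YES. ∎

### A.10 Proof of Proposition 1.1

Suppose such a solver exists. We may decrease $\delta$, so assume $\delta<1$, and also $\delta<\mu-1$ if $\mu>1$.

**Parameters when $\mu>1$.** Put $\omega=\mu-\delta/2\in(1,2)$. Let $\Delta$ be the largest power of four not exceeding $m^{1-1/\omega}$. Then $\Delta^2\le m$, and every instance in Algorithm 1 has
$$m^{1/\omega}\le n=\tilde{\mathcal O}(m^{1/\omega}).$$
Its number of edges is $\tilde{\mathcal O}(m)$, which is at most $n^a$ for large $m$ because $a>\omega$. Moreover,
$$\epsilon\sqrt\Delta\le m^{(\omega-1-2\gamma)/(2\omega)}\le m^{-\delta/8}.$$
Set $\eta=\delta/80$. The solver uses memory $\tilde{\mathcal O}(m^{(\mu-\delta)/\omega})\le\tilde{\mathcal O}(m^{1-\delta/4})$.

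**Parameters when $\mu=1$.** Take $\Delta=1$ and $\eta=\min\{\gamma,1\}/10$. Then $m\le n=\tilde{\mathcal O}(m)$ and $|E|\le n$. The solver uses memory $\tilde{\mathcal O}(m^{1-\delta})$.

In both cases $\epsilon\sqrt\Delta\le m^{-10\eta}$, while $K^3=\mathcal O(m^{9\eta})$. Hence (5.1) holds for large $m$. The weights are $\tilde{\mathcal O}(m^{1+12\eta})$, which is at most $n^3$.

**Long paths.** Given a reachability instance, draw $\lceil4m\ln m/D\rceil$ independent uniform vertices. Store them, together with the source and the target, as landmarks.

If the target is reachable, fix a simple path to it. With probability at least $1-m^{-3}$, every $D$ consecutive vertices of this path include a landmark. Successive landmarks on the path are then at most $D$ steps apart.

Perform a graph search on the landmarks, using Algorithm 1 as the adjacency test. There are at most $m^2$ tests, so with probability at least $1-1/m$ all of them behave as in Lemma 5.2. Every YES then indicates a real path, and every pair joined by a short path receives YES. The search therefore decides reachability.

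The running time is polynomial. The memory is that of the solver plus $\tilde{\mathcal O}(m^{1-\eta}+\sqrt m)$. This contradicts Hypothesis 1.1. ∎

### A.11 Proof of Proposition 1.2

We may assume $\delta<1$. Apply Lemma 3.1 to the reachability instance itself, with $s=m$ and $K=m^2$. Let $g$ be $1$ at the target, $-1$ at the source, and $0$ elsewhere. Take $\Delta=1$ for Max-Cut. Otherwise, let $\Delta$ be the largest power of four with $\Delta^2\le m$.

If there is a path, telescoping along it gives $\langle g,z\rangle\le\operatorname{viol}(z)$. By (3.1),
$$\max\Psi\le Q/(m\Delta)\le\kappa/8 .$$
If there is no path, apply (3.2) to the set of unreachable vertices. With high probability, $\max\Psi\ge\kappa/2$. Both bounds hold for either relaxation.

Since $n\ge\sqrt m$, a relative error of $n^{-15}$ in the optimum changes $\max\Psi$ by at most
$$n^{-15}Qm^7\le Qm^{-1/2}\le\kappa/8$$
for large $m$. The estimate therefore distinguishes the two cases.

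For $k\ge3$ and Max-Agree we have $n=\tilde{\mathcal O}(\sqrt m)$, and for Max-Cut we have $n=\tilde{\mathcal O}(m)$. In each case the total memory, including the stored signs, is $\tilde{\mathcal O}(m^{1-\delta/2})$. This contradicts Hypothesis 1.1. ∎
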